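# Output Homogeneity and the Approximability of k-Anonymity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In k-Anonymity one suppresses as few entries of an $n\times m$ matrix as possible so that every row occurs at least $k$ times. Bredereck, Nichterlein, Niedermeier, and Philip bounded the number $t$ of different output rows and proved NP-hardness already for $t=2$. We show that $t$ nevertheless controls approximability. For arbitrary $k$, $m$, and alphabet, we give an $O(t)$-approximation in polynomial time and a randomized $(t+3)$-approximation in time $t^{O(t^2)}(nm)^{O(1)}$. For fixed $t$ and $k$ we obtain ratio $t$ in polynomial time. Under the Small-Set Expansion Hypothesis, every smaller constant ratio is NP-hard to achieve for $t\ge2$, even on binary matrices. Under the same hypothesis, the threshold for $t=2$ and unrestricted $k$ is exactly $1+2/\sqrt3$. We also settle the two parameterizations involving $t$ that Bredereck et al. left open.

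## 1 Introduction

Consider a table with one row per person. It is *$k$-anonymous* [18] if each of its rows occurs at least $k$ times. One can enforce this by replacing entries with a blank symbol, and k-Anonymity asks to do so with the fewest replacements. The problem is NP-hard [12].

Bredereck et al. [5] asked whether it becomes easier on homogeneous data. They considered the number $t_{\rm in}$ of different input rows and a prescribed upper bound $t_{\rm out}$ on the number of different output rows. Refining a result of Bonizzoni et al. [4], they proved fixed-parameter tractability for $t_{\rm in}$. For $t_{\rm out}=2$ they proved NP-hardness. They conjectured membership in XP for the parameter $(t_{\rm out},k)$ and left fixed-parameter tractability for $(t_{\rm out},m)$ open.

Of the two parameters, $t_{\rm out}$ applies far more widely. It is small whenever the people fall into a few clusters, even if no two of them have the same record. Hardness at $t_{\rm out}=2$ leaves open whether this structure is of any algorithmic use.

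The known approximation guarantees do not exploit it. They are $O(k)$ [1] and $m$ [10] in polynomial time, and $O(\log k)$ in time $n^{O(k)}$ [14]. All are unbounded for two clusters. Metric clustering does not apply directly either: the rows of an identity matrix have pairwise distance two, yet merging them blanks every column.

**Our contributions.** Write $t=t_{\rm out}$. We give approximation ratios that depend on $t$ alone, to our knowledge the first of this kind. Under the Small-Set Expansion Hypothesis (SSEH) and P ≠ NP, the best polynomial-time ratio for each fixed $t\ge2$ lies between $t$ and $t+9/4$, and it equals $t$ when $k$ is fixed too. Table 1 lists the results.

**Table 1.** Approximating k-Anonymity with at most $t$ output row types. The algorithms are unconditional. The lower bounds hold for fixed $t\ge2$ and binary matrices.

| Setting | Ratio | Running time | NP-hard under SSEH | Theorems |
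|---|---|---|---|---|
| $t,k$ fixed | $t$ | polynomial | $t-\varepsilon$ | 1, 3 |
| $t$ fixed | $t+9/4$ | polynomial | $t-\varepsilon$ | 1, 3 |
| $t$ a parameter | $t+3$ | FPT, randomized | $t-\varepsilon$ | 1, 3 |
| $t$ unrestricted | $O(t)$ | polynomial | $t-\varepsilon$ | 2, 3 |
| $t=2$ | $1+2/\sqrt3$ | polynomial | $1+2/\sqrt3-\varepsilon$ | 4 |

We also show that the XP conjecture fails unless P = NP, and that the problem is W[1]-hard for the parameter $t$ with only three columns.

The algorithms are the main contribution. A cluster costs its size times its number of blanked columns, so a rounding that loses a factor $t$ in each quantity loses $t^2$. We arrange the clusters in a forest along which the blanked sets are nested, and round rows and columns with one common threshold.

We borrow ratio ordering [17] and threshold rounding (see [9]) from scheduling, and distance-proportional sampling from constrained clustering [3]. The gap construction for the lower bounds adapts that of Manurangsi [11], which builds on [2, 16].

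**Preliminaries and basic observations.** Equal rows of the input are treated as different objects, and $1\le k\le n$. Let $D(r,r')$ be the set of columns in which rows $r$ and $r'$ differ, and let $d(r,r')=|D(r,r')|$. The *width* $w(X)$ of a set of rows is the number of columns that are not constant on $X$. For $x\in X$ and $y\in Y$,
$$w(X\cup Y)\le w(X)+w(Y)+d(x,y).\tag{1}$$
Grouping rows by their output type gives the following equivalent form of the problem in [5].

> **k-Anonymity**
> *Input:* An $n\times m$ matrix and positive integers $k,t$.
> *Task:* Partition the rows into at most $t$ groups $C_j$, each of size at least $k$, minimizing the cost $\sum_j|C_j|\,w(C_j)$.

We call such a partition a *solution*, write $n_j=|C_j|$, and denote the minimum cost by OPT.

To *top up* a group of $u<k$ rows from a donor with at least $k$ rows, move $k-u$ rows if the donor has at least $2k-u$, and move all its rows otherwise. The group then has between $k$ and $2k-1$ rows. The donor is empty or still has at least $k$.

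**Lemma 1.** *One can compute in polynomial time a set $Z$ of at most $t$ pairwise different rows with $\sum_r d(r,Z)\le7\,\mathrm{OPT}$.*

*Proof.* One row from each optimal group gives a $t$-median solution of cost at most OPT. Apply the $6\frac23$-approximation for metric $t$-median [6]. ∎

## 2 Parameter $t_{\rm out}$

Our algorithm has three phases.

> **Algorithm 1.** Return the cheapest solution found as follows, or the single group if that is cheaper.
> 1. Guess a blueprint of an optimal solution.
> 2. Build a forest from the blueprint and solve a linear program on it.
> 3. For each threshold, round the program and repair groups that are too small.

A guess is discarded if any step fails.

**Phase 1.** A *blueprint* consists of

- a graph $H$ on $\{1,\dots,h\}$, where $h\le t$;
- a row $a_j$ and an integer $w_j\ge0$ for each vertex $j$;
- a column $c_{ij}\in D(a_i,a_j)$ for each non-adjacent pair $\{i,j\}$.

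It *fits* a solution $C_1,\dots,C_h$ if there are column sets $S_j$ with $|S_j|\le w_j$ such that

- (F1) $D(r,a_j)\subseteq S_j$ for all $r\in C_j$;
- (F2) $D(a_i,a_j)\subseteq S_i\cup S_j$ whenever $i$ and $j$ are adjacent;
- (F3) $r[c_{ij}]=a_i[c_{ij}]$ whenever $r\in C_i$ and $j\ne i$ is not adjacent to $i$;
- (F4) $w_1/n_1\le\dots\le w_h/n_h$.

Its *value* is then $\Gamma=\sum_j\gamma_j$, where $\gamma_j=n_jw_j$.

**Lemma 2.** *(a) In time $(nm)^{O(t^2)}$ one can list blueprints, one of which fits an optimal solution and has value OPT.*

*(b) In polynomial time one can sample a blueprint that, with probability at least $t^{-O(t^2)}/O(m)$, fits an optimal solution and has value at most $(1+\frac1{5t})\mathrm{OPT}$.*

*Proof.* Fix an optimal solution.

(a) Choose $a_j\in C_j$, let $S_j$ be the set of non-constant columns of $C_j$, and put $w_j=|S_j|$. Join $i$ and $j$ if $D(a_i,a_j)\subseteq S_i\cup S_j$. Otherwise choose $c_{ij}$ in $D(a_i,a_j)\setminus(S_i\cup S_j)$. Renumber the groups to obtain (F4). Exhaustive search lists this blueprint.

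(b) Put $\varepsilon=1/(20t)$, guess $h$ at random, and compute $Z$ by Lemma 1. For each $j$, a fair coin decides whether $a_j$ is uniform in $Z$ or is drawn with probability proportional to $d(\cdot,Z)$. If all these distances are zero, always use $Z$.

If $\sum_{r\in C_j}d(r,Z)>\varepsilon\mathrm{OPT}/t$, then $a_j\in C_j$ with probability at least $\varepsilon/(14t)$. Otherwise some element of $Z$ is within distance $\varepsilon\mathrm{OPT}/(tn_j)$ of $C_j$, and it is chosen with probability at least $1/(2t)$. Suppose these events occur for all $j$. Then the sets $S'_j=\bigcup_{r\in C_j}D(r,a_j)$ satisfy $\sum_jn_j|S'_j|\le(1+\varepsilon)\mathrm{OPT}$.

For each pair, decide adjacency by a fair coin, and for a non-adjacent pair draw $c_{ij}$ uniformly from $D(a_i,a_j)$. For the analysis let $K=D(a_i,a_j)\setminus(S'_i\cup S'_j)$ and $s=\max(|S'_i|,|S'_j|)$.

- If $|K|\le\varepsilon s/t$, we want the pair to be adjacent, and we assign $K$ to the index with the larger set $S'$.
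- Otherwise we want it to be non-adjacent with $c_{ij}\in K$. The column lies in $K$ with probability at least $|K|/(|K|+2s)\ge\varepsilon/(3t)$.

Let $S_j$ be the union of $S'_j$ and the sets assigned to $j$. If all choices are as wanted, (F1)–(F3) hold and $|S_j|\le(1+\varepsilon)|S'_j|$.

Draw $w_j$ uniformly from $0$ and the numbers $\lfloor(1+\varepsilon)^i\rfloor\le2m$. One of these $O(t\log 2m)$ values lies between $|S_j|$ and $(1+\varepsilon)|S_j|$. Finally, a random renumbering gives (F4) with probability at least $1/t!$. The value is at most $(1+\varepsilon)^3\mathrm{OPT}\le(1+\frac1{5t})\mathrm{OPT}$. The probability bound follows from $(\ln 2m)^t\le 2m\cdot t!$. ∎

**Phase 2.** From now on the blueprint fits $C_1,\dots,C_h$. Build a rooted forest by inserting $v=1,\dots,h$ in turn. Make $v$ the parent of the root of every current tree that contains a neighbor of $v$ in $H$. This forest has three properties:

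- descendants have smaller numbers than their ancestors;
- every subtree induces a connected subgraph of $H$;
- every edge of $H$ joins a node to one of its ancestors.

Let $\pi(v)$ be the parent of $v$. Write $u\preceq v$ if $u$ lies in the subtree of $v$, and put $W_v=\sum_{u\preceq v}w_u$.

For a row $r$, let $L(r)$ be the set of all $i$ such that $r[c_{ij}]=a_i[c_{ij}]$ for every non-neighbor $j\neq i$. This set is a clique of $H$, because $a_i$ and $a_j$ differ in $c_{ij}$. So it lies on the path $P(r)$ from $\min L(r)$ to the root. By (F3), $r\in C_j$ implies $j\in L(r)\subseteq P(r)$.

Append $\sum_jw_j$ constant columns to the matrix, which changes no width. We use variables $x_{r,v}\in[0,1]$ for $v\in P(r)$, and $y_{c,v}\in[0,1]$ for all columns $c$ and nodes $v$. Abbreviate $z_{r,v}=\sum_{u\in P(r),\,u\preceq v}x_{r,u}$. The linear program is
$$
\begin{aligned}
\text{minimize }\ &\textstyle\sum_r\sum_{v\in P(r)}x_{r,v}(2W_v-w_v)\\
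\text{subject to }\ &\textstyle\sum_{v\in P(r)}x_{r,v}=1&&\text{for all }r,\\
&y_{c,v}\ge z_{r,v}&&\text{for }v\in P(r),\ c\in D(r,a_v),\\
&y_{c,v}\le y_{c,\pi(v)}&&\text{for all }c\text{ and all non-roots }v,\\
&\textstyle\sum_cy_{c,v}=W_v&&\text{for all }v.
\end{aligned}
$$
Let LP denote its optimum.

**Lemma 3.** *There is a feasible point with $x_{r,j}=1$ for all $j$ and all $r\in C_j$. Consequently,*
$$\mathrm{LP}\le\Gamma+\sum_{u\prec v}2n_vw_u\le t\,\Gamma .$$

*Proof.* Working upwards, choose for each $v$ a set of exactly $W_v$ columns that contains $S_v$ and the sets chosen for the children of $v$. Let $y_{\cdot,v}$ be its indicator. The subtree of $v$ is connected in $H$, so by (F2) all $a_u$ with $u\preceq v$ agree outside this set. By (F1), so do the rows of the corresponding groups. The point is therefore feasible, and its objective value is the middle expression.

For $u<v$, (F4) gives $n_vw_u\le n_uw_v$. Hence
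$$2n_vw_u\le2\sqrt{\gamma_u\gamma_v}\le\gamma_u+\gamma_v.\tag{2}$$
The right-hand sides sum to $(h-1)\Gamma$ over all pairs. ∎

**Phase 3.** Take an optimal point and a uniform threshold $\theta\in(0,1]$. Put each row $r$ at the lowest node $\ell(r)\in P(r)$ with $z_{r,\ell(r)}\ge\theta$. Let $T_v=\{c:y_{c,v}\ge\theta\}$, and call $f_v=|T_v|$ the *price* of $v$. Prices do not decrease towards the root, and $\mathbb E f_v=W_v$.

For every $v\succeq\ell(r)$, row $r$ agrees with $a_v$ outside $T_v$. Thus the rows at $v$ have width at most $f_v$, even after rows are moved upwards.

The group sizes and the prices both depend on $\theta$. The next lemma controls their correlation.

**Lemma 4.** $\mathbb E\sum_rf_{\ell(r)}\le\mathrm{LP}$.

*Proof.* Fix a row $r$ and a column $c$. Let $v_1,\dots,v_g$ be the nodes of $P(r)$ from the bottom up. Let $Y(\theta)$ be the index of $\ell(r)$. Let $X(\theta)$ be the least $i$ with $c\in T_{v_i}$, or $g+1$ if there is none. Both functions are nondecreasing. We claim that for $\theta\le\theta'$,
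$$\operatorname{sgn}(X(\theta)-Y(\theta'))+\operatorname{sgn}(X(\theta')-Y(\theta))\le\mathbf 1[X(\theta)>Y(\theta)]+\mathbf 1[X(\theta')>Y(\theta')].$$
If $X(\theta)<Y(\theta')$, the left side is at most zero. Otherwise
$$X(\theta')\ge X(\theta)\ge Y(\theta')\ge Y(\theta).$$
If the middle inequality is strict, the right side is two. If it is an equality, the left side is at most one. It is one only if an outer inequality is strict, and then an indicator is one. This proves the claim.

The claim is symmetric in $\theta$ and $\theta'$. Averaging it over independent uniform thresholds gives $\mathbb E\operatorname{sgn}(X(\theta)-Y(\theta'))\le\Pr[X(\theta)>Y(\theta)]$. Equivalently,
$$\Pr[X(\theta)\le Y(\theta)]\le\Pr[X(\theta)\le Y(\theta')]+\Pr[X(\theta)<Y(\theta')].$$
The left side is $\Pr[c\in T_{\ell(r)}]$. The right side is $\sum_ix_{r,v_i}(y_{c,v_i}+y_{c,v_{i-1}})$, where terms indexed by $v_0$ are zero. Sum over $c$, use $W_{v_{i-1}}\le W_{v_i}-w_{v_i}$, and sum over $r$. ∎

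It remains to restore the size bound. Visit the non-roots from the bottom up. Whenever a node holds fewer than $k$ rows, pass them to its parent.

Suppose a root ends with $u$ rows, where $0<u<k$. Its tree holds exactly the rows of the groups $C_j$ with $j$ in that tree, hence at least $k$ rows. So the tree has another nonempty node. Choose such a node $q$ with no nonempty node strictly between it and the root, and top up the root from $q$. The nonempty nodes now form a solution.

**Lemma 5.** *The expected cost of this solution is at most $(t+9/4)\Gamma$.*

*Proof.* A row crossing the edge from $v$ to $\pi(v)$ pays an extra $f_{\pi(v)}-f_v$. During the upward pass, fewer than $k$ rows cross each edge. All rows that crossed an edge between $q$ and the root ended at the root. So, including the top-up, fewer than $2k$ rows cross each of these edges. The expected increase is therefore at most
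$$k\sum_{v\text{ non-root}}(W_{\pi(v)}-W_v)+k\sum_{v\text{ root}}W_v .$$
The second term equals $k\sum_vw_v\le\Gamma$. In the first, $W_{\pi(v)}-W_v$ is the sum of $w_{\pi(v)}$ and of the numbers $w_u$ in the subtrees of the siblings of $v$. Those nodes $u$ are incomparable with $v$.

Distribute the first term, together with the sum $\sum_{u\prec v}2n_vw_u$ from Lemma 3, over the pairs $u<v$.

- An incomparable pair receives at most $kw_u+kw_v\le\gamma_u+\gamma_v$.
- A comparable pair with $v\ne\pi(u)$ receives at most $\gamma_u+\gamma_v$, by (2).
- A pair with $v=\pi(u)$ receives $2n_vw_u+kw_v$.

In the last case put $\rho=n_v/n_u$. If $\rho\le1$, the amount is at most $2\gamma_u+\gamma_v$. If $\rho>1$, then (F4) gives $w_v\ge\rho w_u$, and
$$kw_v\le n_uw_v=\gamma_v-(\rho-1)n_uw_v\le\gamma_v-\rho(\rho-1)\gamma_u .$$
The amount is then at most $(3\rho-\rho^2)\gamma_u+\gamma_v\le\frac94\gamma_u+\gamma_v$.

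Each node has at most one parent, so the pairs receive at most $(h-1)\Gamma+\frac54\Gamma$. Add $\Gamma$ from Lemma 3 and $\Gamma$ for the roots. ∎

The three phases yield our main result.

**Theorem 1.** *k-Anonymity with at most $t$ output row types can be approximated*

1. *within $t+9/4$ in time $(nm)^{O(t^2)}$;*
2. *within $t+3$, with probability at least $1/2$, in time $t^{O(t^2)}(nm)^{O(1)}$;*
3. *within $t$ in time $(nm)^{O(t^2+tk)}$.*

*Proof.* The partition depends on $\theta$ only through comparisons with the numbers $z_{r,v}$, so all outcomes of Phase 3 can be tried in polynomial time. Part 1 follows from Lemmas 2(a) and 5.

For part 2, repeat the sampling of Lemma 2(b), and note that $(1+\frac1{5t})(t+\frac94)\le t+3$.

For part 3, use Lemma 2(a), guess $k$ rows of each $C_j$, and require $x_{r,j}=1$ for them. Lemmas 3 and 4 still apply. These rows are rounded to $j$, so no repair is needed. ∎

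## 3 Unbounded $t_{\rm out}$

When $t$ is large we cannot afford to guess a blueprint. We instead build one tree from the centers of Lemma 1 and select groups in it by dynamic programming. At first we ignore the size bound, but charge every group for $k$ extra rows. This charge later pays for the repair.

**Lemma 6.** *In polynomial time one can partition the rows into at most $t$ sets $A$, of arbitrary sizes, with $\sum_A(|A|+k)\,w(A)\le640\,t\cdot\mathrm{OPT}$.*

*Proof.* Compute $Z$ by Lemma 1, and let $z(r)$ be a center nearest to $r$. The *scales* are $0,1,2,4,\dots$, up to the first power of two that is at least $2m$. At scale $\rho$, join two centers if their distance is at most $3\rho$.

For each scale $\rho_v$ and each component $K_v$ at that scale, create a node $v$. Its parent is the component containing $K_v$ at the next scale. This gives a tree whose leaves are the centers. Put $Q_v=\{r:z(r)\in K_v\}$ and fix $a_v\in K_v$.

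*Candidate sets.* For each $v$, minimize $\sum_{r\in Q_v}(1-x_r)$ over variables in $[0,1]$, subject to $y_c\ge x_r$ for $c\in D(r,a_v)$ and $\sum_cy_c\le4t\rho_v$. Let $X_v=\{r\in Q_v:x_r\ge1/2\}$. Then $w(X_v)\le8t\rho_v$, and
$$|Q_v\setminus X_v|\le2|Q_v\setminus R|\quad\text{for every }R\subseteq Q_v\text{ with }w(R\cup\{a_v\})\le4t\rho_v.\tag{3}$$

*Selection.* Call a set $S$ of at most $t$ nodes *admissible* if it meets every leaf-to-root path and its topmost nodes satisfy $X_v=Q_v$. Write $u\to v$ if $u\in S$ and $v$ is its nearest proper ancestor in $S$. Define
$$N_v=|Q_v|-\sum_{u\to v}|X_u|,\qquad\Psi(S)=\sum_{v\in S}\rho_v(k+N_v).$$
Assign each row to the lowest $v\in S$ whose set $X_v$ contains it. Node $v$ receives at most $N_v$ rows, so this partition satisfies $\sum_A(|A|+k)w(A)\le8t\,\Psi(S)$.

The function $\Psi$ is a sum of terms, each depending only on a selected node and its nearest selected ancestor. Dynamic programming therefore finds an admissible minimizer in polynomial time. A state records a node, its nearest selected proper ancestor if there is one, and the number of selected nodes in its subtree.

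*Analysis.* It suffices to exhibit an admissible $S$ with $\Psi(S)\le80\,\mathrm{OPT}$. Fix an optimal solution. Let $d_j=\min_{r\in C_j}d(r,Z)$, and let $\sigma_j$ be the least scale that is at least $w(C_j)+d_j$. Lemma 1 gives $\sum_jn_j\sigma_j\le16\,\mathrm{OPT}$.

Each row of $C_j$ is within $\sigma_j$ of its center, so these centers are within $3\sigma_j$ of one another. Thus $C_j\subseteq Q_{v_j}$ for a node $v_j$ of scale $\sigma_j$. Let $S$ consist of these nodes. It meets every leaf-to-root path.

For $v\in S$, let $R_v$ be the union of the groups $C_j$ with $v_j$ in the subtree of $v$. By (1), $w(K_v)\le3t\rho_v$, and each of these groups adds at most $w(C_j)+d_j\le\rho_v$. So (3) applies to $R_v$. If $v$ is topmost, then $R_v=Q_v$ and hence $X_v=Q_v$. Therefore $S$ is admissible.

By (3), $N_v\le2\,|Q_v\setminus\bigcup_{u\to v}R_u|$. A row $r\in C_j$ is counted on the right only for nodes on the path from $z(r)$ to $v_j$. Their scales sum to at most $2\sigma_j$. Hence
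$$\Psi(S)\le\sum_jk\sigma_j+4\sum_jn_j\sigma_j\le80\,\mathrm{OPT}.\qquad∎$$

**Theorem 2.** *k-Anonymity with at most $t$ output row types has a deterministic $O(t)$-approximation running in time polynomial in $n$, $m$, and $t$.*

*Proof.* Guess the largest width $\Delta\le m$ of a group in a fixed optimal solution, so that $k\Delta\le\mathrm{OPT}$. Join rows at distance at most $\Delta$. Every component $Q$ of this graph is a union of optimal groups, say $t_Q$ groups of total cost $\mathrm{OPT}_Q$.

We treat each component with every possible number of groups, and combine the results by a knapsack dynamic program. It therefore suffices to solve $Q$ with at most $t_Q$ groups at cost $O(t_Q\mathrm{OPT}_Q+t_Qk\Delta)$.

Apply Lemma 6 to $Q$ with bound $t_Q$, and choose a representative from each resulting set $A$. For the analysis, also mark one row in each optimal group in $Q$. As $Q$ is connected, the marked rows have a spanning tree with edges of length at most $3\Delta$. Each representative is within $\Delta$ of a marked row. So some tree of length at most $4t_Q\Delta$ connects the representatives, and their minimum spanning tree has length at most $8t_Q\Delta$. Traversing the latter orders them along a path of length at most $16t_Q\Delta$. Put
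$$\Lambda=\sum_Aw(A)+16t_Q\Delta .$$

Keep the sets with at least $k$ rows. Scan the others in path order and merge them into bundles, closing a bundle once it has at least $k$ rows. Each closed bundle has fewer than $2k$ rows. By (1), their widths sum to at most $\Lambda$.

If an unfinished bundle remains, top it up from any other group. It then has fewer than $2k$ rows and width at most $w(Q)\le\Lambda$. The number of groups has not increased, and the cost is at most $\sum_A|A|w(A)+4k\Lambda$. Lemma 6 gives the required bound. ∎

The theorem also applies when no bound on the output types is prescribed. Trying all $t\le n$ gives ratio $O(t^*)$, where $t^*$ is the least number of row types in an optimal output. Here $t^*\le n/k$, and $t^*\le t_{\rm in}$ by [5, Lemma 1].

## 4 Hardness for Constant $t_{\rm out}$

For a regular weighted graph, let $\mu$ be the uniform measure on the vertices. Let $e(X,Y)$ be the probability that a uniform vertex lies in $X$ and a random neighbor of it lies in $Y$.

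> **Small-Set Expansion**$(\delta,\eta,\lambda)$
> *Yes:* Some set $S$ has $\mu(S)=\delta$ and $e(S,\overline S)\le\eta\delta$.
> *No:* Every set $Z$ with $\delta\le\mu(Z)\le\lambda\delta$ has $e(Z,Z)\le\eta\mu(Z)$.

SSEH [15] implies that for all $\eta>0$ and $\lambda\ge1$ this problem is NP-hard for some $0<\delta\le1/\lambda$; see [16, Appendix A.2] and [11, Conjecture 8]. We may assume that the graph is large and that sets of measure $\delta$ exist. We may also assume polynomially bounded integer weights: rounding down and restoring the degrees with loops changes $\eta$ by $o(1)$.

For a function $g$ on a product space, let $\mathrm{Inf}_i(g)$ be its expected variance in coordinate $i$ when the other coordinates are fixed. We use the "It Ain't Over Till It's Over" theorem.

**Fact** ([13, Theorem 4.9]). *Fix a finite probability space $\Omega$ and $\alpha,\zeta\in(0,1)$. There are $\xi,\tau\in(0,1)$ such that the following holds for all $R$. Let $g:\Omega^R\to[0,1]$ have mean at least $\alpha/2$ and all influences at most $\tau$. Draw $\omega\in\Omega^R$, and put each coordinate into a set $J$ independently with probability $\zeta$. With probability at least $1-\alpha/4$, the expectation of $g$ after resampling $\omega$ on $J$ is at least $\xi$.*

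The cited theorem is stated for a given mean. Larger means follow by scaling $g$ down.

Manurangsi [11, Lemma 4] proved a version of the next lemma for two classes and for sets containing half of the rows. We need more classes and smaller sets, so we give a full proof. It follows his reduction and the decoding argument of [16].

**Lemma 7.** *Assume SSEH. For every integer $q\ge2$ and every $\alpha\in(0,1)$, it is NP-hard to distinguish the following binary $n\times m$ matrices.*

- *Yes: The rows split into $q$ classes of size $n/q$ such that all but $\alpha m$ columns have their ones within a single class.*
- *No: Every set of at least $\alpha n$ rows has width at least $(1-\alpha)m$.*

*Proof.* We may assume that $\alpha$ is rational. Put $\beta=\alpha^3/16$. Let $\Omega=\{1,\dots,q,\bot\}$, where $\bot$ has probability $1-\beta$ and each other symbol has probability $\beta/q$. Choose rational constants in the following order:

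1. positive integers $L,K$ and a number $\zeta>0$ such that $e^{-\beta L}$, $2L^2/K$, and $2L\zeta$ are at most $\alpha/4$;
2. $\xi,\tau$ from the Fact, and an integer $N$ with $(1-\xi)^N\le\alpha/4$;
3. $\nu>0$ with $10LN\nu\le\alpha/4$, and then $\ell=2/(\tau\nu)$, $C=12\ell/(\tau\nu)$, and $\lambda=KC$;
4. $0<\eta\le\nu$ with $8\eta(C+2L)/\tau\le\alpha/4$;
5. $\delta$ from SSEH, and $R=\lceil L/\delta\rceil$, so that $L\le R\delta\le2L$.

Take $K$ disjoint copies of the input graph, with vertex set $V$. From now on $\mu$ and $e$ refer to this union.

*Construction.* A row is a random pair $(B,\omega)\in V^R\times\Omega^R$. Its *signature* is the multiset of the pairs $(B_i,\omega_i)$ with $\omega_i\ne\bot$.

To generate a column, draw $(A,\omega)\in V^R\times\Omega^R$ and a set $J$ as in the Fact. Then draw $N$ independent samples $(B,\omega')$ as follows.

- Each $B_i$ is a random neighbor of $A_i$, replaced with probability $\nu$ by a uniform vertex.
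- To obtain $\omega'$, resample $\omega$ on $J$, and then resample each coordinate with probability $\nu$.

The column has a one in exactly those rows that share their signature with a sample. Repeat rows and columns in proportion to their probabilities, with $q$ dividing $n$. The matrix has polynomial size.

*Yes case.* Let $S_1,\dots,S_K$ be the copies of $S$, and let $U$ be their union. Given a signature, consider the first $S_j$ containing one of its vertices. If this set exists and exactly one pair has its vertex there, the symbol of that pair is the class of the row. By symmetry the classes receive equally many rows. Distribute the remaining rows evenly.

For a random column let $I=\{i:A_i\in U\}$, so that $\mathbb E|I|\le2L$. Consider these events.

| Event | Probability at most |
|---|---|
| $\omega_i=\bot$ for all $i\in I$ | $e^{-\beta L}$ |
| Two coordinates of $A$ lie in the same $S_j$ | $2L^2/K$ |
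| $I$ meets $J$ | $2L\zeta$ |
| In some sample, the $\nu$-resampling of $\omega'$ affects $I$ | $2LN\nu$ |
| In some sample, some $A_i$ and $B_i$ lie in different parts of $(S_1,\dots,S_K,V\setminus U)$ | $4LN(\eta+\nu)$ |

The last bound uses the symmetry of the distribution of $(A_i,B_i)$. The bounds sum to at most $\alpha$. If no event occurs, the signatures of all samples determine the same class.

*No case.* Every $Z\subseteq V$ with $\mu(Z)\le C\delta$ satisfies
$$e(Z,Z)\le\eta(\mu(Z)+\delta).\tag{4}$$
Indeed, $Z$ has relative measure at most $\lambda\delta$ in each copy, and we may enlarge it there to relative measure $\delta$ if it is smaller.

Fix a set $X$ of at least $\alpha n$ rows. Let $f(B,\omega)$ indicate that the signature of $(B,\omega)$ occurs in $X$, so that $\mathbb Ef\ge\alpha$. Let $f_B(\omega)$ be the expectation of $f(B,\cdot)$ after resampling each coordinate of $\omega$ with probability $\nu$. Put $g_A=\mathbb E[f_B\mid A]$.

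We first show that $g_A$ usually has mean at least $\alpha/2$. Let $F(B)=\mathbb E_\omega f(B,\omega)$, and use the orthogonal (Efron–Stein) decomposition on $V^R$. For $T\ne\emptyset$, the component $f(\cdot,\omega)^{=T}$ vanishes unless $\omega$ avoids $\bot$ on $T$. By Cauchy–Schwarz,
$$\|F^{=T}\|^2\le\beta\,\mathbb E_\omega\|f(\cdot,\omega)^{=T}\|^2 .$$
Summing over $T$ gives $\operatorname{Var}F\le\beta$. The mean of $g_A$ is $\mathbb E[F(B)\mid A]$, whose variance is no larger. So this mean is below $\alpha/2$ with probability at most $4\beta/\alpha^2=\alpha/4$.

Next we show that $g_A$ usually has small influences. The influences of $f_B$ sum to at most $\max_j j(1-\nu)^{2j}\le1/\nu$. Hence the set $\Lambda(B)=\{i:\mathrm{Inf}_i(f_B)\ge\tau/2\}$ has at most $\ell$ elements. Permuting $B$ permutes this set in the same way.

Fix $A_2,\dots,A_R$, and put $h(b)=\Pr[1\in\Lambda(b,B_2,\dots,B_R)]$. A uniform $b$ is exchangeable with those $B_i$ that were replaced by uniform vertices. Therefore
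$$\mathbb Eh\le\mathbb E\,\frac{\ell}{1+\mathrm{Bin}(R-1,\nu)}\le\frac{\ell}{\nu R}.$$
Let $P$ be the set of values of $A_1$ for which $\mathrm{Inf}_1(g_A)>\tau$, and let $Q=\{b:h(b)\ge\tau/8\}$.

For $A_1\in P$, convexity of influences gives $\mathbb E[h(B_1)\mid A_1]\ge\tau/2$. Uniform replacement contributes at most $\ell/R\le\tau/4$ to this, since $R\ge1/\delta\ge C$. So $h$ averages at least $\tau/4$ over the neighbors of $A_1$. It follows that
$$e(P,Q)\ge\frac\tau8\,\mu(P),\qquad\mu(P\cup Q)\le\Big(\frac4\tau+\frac8\tau\Big)\mathbb Eh\le\frac CR\le C\delta .$$
Now (4) gives $\mu(P)\le8\eta(C+2L)/(\tau R)\le\alpha/(4R)$. By symmetry and a union bound, $g_A$ has an influence above $\tau$ with probability at most $\alpha/4$.

For all remaining $A$ the Fact applies. Except with probability $\alpha/4$ over $(\omega,J)$, each sample has its signature in $X$ with probability at least $\xi$. All $N$ samples then miss $X$ with probability at most $\alpha/4$. Altogether, at least $(1-\alpha)m$ columns have a one in $X$.

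Finally, the empty signature has probability $(1-\beta)^R\le\alpha/4$, and any other signature has probability at most $R/|V|$. The fraction of ones in a column is thus at most $\alpha/4+NR/|V|<\alpha$. So every column also has a zero in $X$. ∎

**Theorem 3.** *Assume SSEH, and fix $t\ge2$ and $\varepsilon>0$. On binary matrices, k-Anonymity with at most $t$ output row types is NP-hard to approximate within $t-\varepsilon$. This holds for every fixed $k$. It also holds for $k=n/t$, where the bound on the output types is automatic.*

*Proof.* Apply Lemma 7 with $q=t$. In the Yes case the classes form a solution of cost at most $(n/t)(1+t\alpha)m$. In the No case, the groups with fewer than $\alpha n$ rows contain at most $t\alpha n$ rows in total. So every solution costs at least $(1-t\alpha)(1-\alpha)nm$. Choose $\alpha$ small enough. ∎

For unrestricted $k$, the additive term in Theorem 1 cannot be removed altogether. We determine its best value for two output types, the case shown NP-hard in [5].

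**Theorem 4.** *For $t=2$ and unrestricted $k$, k-Anonymity has a polynomial-time $(1+2/\sqrt3)$-approximation. Under SSEH, every smaller constant ratio is NP-hard to achieve, even on binary matrices.*

*Proof. Hardness.* Fix $\varphi=i/q\in(0,1)$, and take a matrix from Lemma 7 with $\alpha<\varphi$. Put $k=(1-\varphi)n$ and add $k-\lceil\alpha n\rceil$ zero rows.

In the No case every group contains at least $\alpha n$ original rows. The cost is thus at least $(2-\varphi-O(\alpha))nm$.

In the Yes case, say that a class owns a nonzero column if it contains all ones of that column. Group the zero rows with the $i$ classes that own the fewest columns. These own $\varphi'm$ columns, where $\varphi'\le\varphi$. The other classes form the second group. The cost is at most
$$\big(\varphi'+(1-\varphi)(1-\varphi')+2\alpha\big)nm\le(1-\varphi+\varphi^2+2\alpha)nm .$$
As $\varphi\to2-\sqrt3$ and $\alpha\to0$, the ratio of the two bounds tends to $1+2/\sqrt3$.

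*Algorithm.* Delete the constant columns. Try the single group, and every feasible split defined by a two-valued column. If none of these is optimal, an optimal solution has two groups with $w(C_1)+w(C_2)\ge m$. Assume $n_1\ge n_2$, and put $u=n_2/n$ and $b=w(C_1)/m$. Then
$$\mathrm{OPT}/(nm)\ge u+(1-2u)b.\tag{5}$$

Guess $n_1$, $w(C_1)$, and a row $a\in C_1$. Find $x_r,y_c\in[0,1]$ with $\sum x_r=n_1$, $\sum y_c=w(C_1)$, and $y_c\ge x_r$ for $c\in D(r,a)$. A uniform threshold selects $pn$ rows that agree outside $fm$ columns, where $\mathbb Ep=1-u$ and $\mathbb Ef=b$.

For each threshold with $p\ge u$, try the solution whose first group consists of $\min(p,1-u)\,n$ selected rows. Both groups have at least $n_2\ge k$ rows. Let the best solution found cost $(1-\sigma)nm$, where $\sigma\ge0$. If $\sigma\ge1-u$, it is optimal by (5). Otherwise put $\kappa=\max(u,\sigma)$.

For $p\ge\kappa$, the choice of $\sigma$ gives $f\ge1-\sigma/\min(p,1-u)$. This bound is concave in $p$ and nonnegative at $\kappa$. Hence, for all $p$,
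$$f\ge\Big(1-\frac{\sigma}{1-u}\Big)\frac{p-\kappa}{1-\kappa}.$$
Take expectations and substitute in (5):
$$\frac{\mathrm{OPT}}{nm}\ge u+\frac{1-2u}{1-u}\cdot\frac{(1-u-\sigma)(1-u-\kappa)}{1-\kappa}.\tag{6}$$
We show that the right side is at least $(2\sqrt3-3)(1-\sigma)$. This suffices, since $1/(2\sqrt3-3)=1+2/\sqrt3$.

If $\sigma\ge u$, put $s=u/(1-\sigma)\le1$. Then $(1-2u)/(1-u)\ge1-s$, so (6) is at least $(s+(1-s)^3)(1-\sigma)\ge(1-\sigma)/2$.

For $0\le\sigma\le u$, the right side of (6) is affine in $\sigma$, and we have just checked $\sigma=u$. At $\sigma=0$ it equals $\frac1{1-u}+3(1-u)-3\ge2\sqrt3-3$. ∎

**Deconstructing intractability.** The reduction in [5] needs both $k$ and $m$ to be unbounded. We now show, without SSEH, that bounding $k$ does not give membership in XP and that bounding $m$ does not give fixed-parameter tractability, unless P = NP or FPT = W[1], respectively. As in [5], $t$ is an upper bound given in the input.

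For bounded $k$, we modify a reduction of Liang and Yuan [10] so that the cost enforces balance.

**Proposition 1.** *For every fixed $k$, k-Anonymity is NP-hard for $t=2$ on binary matrices.*

*Proof.* We reduce from Minimum Bisection [8]. Let the graph have edge set $E$ and an even number $n\ge\max(6,2k)$ of vertices. The rows are the vertices. Use the incidence column of every edge, and $N=n|E|+1$ copies of the indicator column of every vertex.

A bisection cutting $s$ edges costs $Nn^2/2+(n/2)(|E|+s)$. Every other partition into at most two groups costs at least $N(n^2/2+2)$, which is larger. ∎

**Proposition 2.** *k-Anonymity is W[1]-hard for the parameter $t$, even for $m=3$.*

*Proof.* We reduce from Multicolored Clique [7] with $h\ge3$ colors and vertices $1,\dots,N$ in each color.

We first encode edges as vectors. There is a coordinate of capacity one for each unordered pair of colors, and one of capacity $N$ for each ordered pair of different colors. An edge $e$ between colors $i$ and $j$ has entry one at $\{i,j\}$. If its endpoint of color $i$ is $x$, it has entry $x$ at $(i,j)$ and $N-x$ at $(i,j^-)$. Here $j^-$ precedes $j$ in a fixed cyclic order of the colors other than $i$. The other endpoint is treated likewise, and all remaining entries are zero.

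The vectors of $r=\binom h2$ edges respect the capacities exactly when there is one edge per color pair and the cyclic inequalities force equal endpoints in each color. That is, the edges form a clique.

Number the coordinates $1,\dots,q$. Call the capacities $b_i$ and the vectors $v_e$, and put $k=1+2\sum_ib_i+\sum_{e,i}v_e[i]$. Let $\bullet$ denote a new symbol at each occurrence. Create these rows:

- $v_e[i]$ rows $(i,i,e)$ for all $e$ and $i$;
- rows $(\bullet,\bullet,e)$ until exactly $k$ rows end in $e$;
- rows $(i,i,\bullet)$ until exactly $k+b_i$ rows begin with $i$;
- $k$ rows $(\bullet,\bullet,\bullet)$.

Set $t=q+r+1$, and ask whether $k(2q+r)$ entries can be kept.

Some group keeps nothing. A group that keeps something either keeps a prefix $(i,i)$, with at most one such group per $i$, or consists of all $k$ rows ending in some $e$. No group does both. With $q'$ groups of the first kind and $r'$ of the second, at most $k(2q'+r')+2\sum_ib_i$ entries are kept.

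Since $q'\le q$ and $q'+r'\le q+r$, reaching the target forces $q'=q$ and $r'=r$. The chosen edges then leave at least $k$ rows beginning with each $i$, so they respect the capacities. Conversely, $r$ such edges, the $q$ prefix groups, and one group for the rest reach the target. ∎

## 5 Conclusion

Few input types permit exact solutions [5]. Few output types permit approximation with a ratio independent of $k$, $m$, and the alphabet. Under SSEH and P ≠ NP, the best polynomial-time ratio for fixed $t$ is $t$ up to an additive constant.

Three questions remain.

1. For $t\ge3$ and unrestricted $k$, where between $t$ and $t+9/4$ does the threshold lie?
2. Can ratio $t+O(1)$ be reached in time polynomial in $t$? The constant in Theorem 2 is large.
3. Can the fixed-parameter algorithm of Theorem 1 be derandomized?
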